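# Horn's Inequalities for Optimal Matroid Intersections

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted matroid intersection algorithm produces a nonincreasing sequence of gains, one for each augmentation. If the weights are split between the two matroids, the greedy algorithm produces two more such sequences. We show that for all matroids, representable or not, the two greedy sequences and the gains are the spectra of Hermitian matrices $A$, $B$ and $C$ with $C\preceq A+B$. Conversely, any three nonpositive spectra of length $n\ge 2$ related in this way arise from a bipartite graph once $n-2$ zeros are put in front of each. The number $n-2$ cannot be lowered, even if arbitrary matroids are allowed.

Keywords: weighted matroid intersection, concavity, Horn's problem, hives.

## 1. Introduction

In his treatment of Lawler's algorithm, Krogdahl [11] proved that the weights $\gamma_1,\gamma_2,\dots$ of the successive augmenting paths never increase. He also observed that the algorithm becomes the greedy algorithm when one of the matroids is free. We ask what the two greedy algorithms, run separately, can tell about these gains. Write the weight function as $w=w_R+w_B$. Let $\alpha$ and $\beta$ be the sequences of weights picked greedily in the first matroid under $w_R$ and in the second under $w_B$. Which triples $(\alpha,\beta,\gamma)$ are possible?

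Clearly $\gamma_1+\dots+\gamma_k\le(\alpha_1+\dots+\alpha_k)+(\beta_1+\dots+\beta_k)$, and Frank [3] showed that for each $k$ some splitting gives equality. These are the simplest of Horn's inequalities for the eigenvalues of a sum of Hermitian matrices. We prove that all of Horn's inequalities hold. If the weights are shifted to be nonpositive and steps of weight zero are disregarded, there is no other restriction (Theorem 11). For sequences of length $n\ge2$, exactly $n-2$ extra steps of weight zero are needed in the worst case. With no extra steps, the possible triples form a nonconvex set for $n\ge3$, and we do not describe that set. We also treat a single weight function. When the problem falls into two parts at a tight set, the gains of the whole and of the parts are the spectra of a Hermitian matrix and of its diagonal blocks.

The closest earlier work we know is that of Alekseev, Podkopaeva and Szenes [1]. They obtain Horn's cone from maximum weight path systems in two concatenated planar networks, and realize its points in networks of size quadratic in $n$. Here the inequalities are proved for arbitrary matroids, and the realizations have linear size. Our function $H$ in Section 4 is an analogue of theirs, and of the one Kamnitzer [8] attaches to three lattices. For matroids represented over a common field, Horn's inequalities are to be expected from the theory of invariant factors of matrix products (see [6]), but that theory is not available for general matroids. For the converse we use the honeycombs of Knutson and Tao [10], in the form given to them by Moitra, Postnikov and Woodruff [12].

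## 2. Greedy Sequences and Gains

Let $M_R$ and $M_B$, the red and the blue matroid, be defined on a finite set $E$. Their rank functions are $r_R,r_B$ and their spans are $sp_R,sp_B$. An "intersection" is a set independent in both. Given real weights $w$, an intersection is "$k$-maximal" if it is a weightiest one with $k$ elements, and we denote its weight by $W_k$.

Let $n$ be such that an intersection with $n$ elements exists. The "gains" are
$$\gamma_k=W_k-W_{k-1},\qquad k=1,\dots,n.$$
They are nonincreasing by Theorem 14 of [11].

Now let $w=w_R+w_B$, and call $w_R$ and $w_B$ the red and the blue weights. The "red sequence" $\alpha_1\ge\dots\ge\alpha_n$ consists of the red weights of the first $n$ elements chosen by the greedy algorithm in $M_R$, which is run regardless of signs. The "blue sequence" $\beta$ is defined likewise.

It is well known that the $k$-th largest red weight in an independent set of $M_R$ is at most $\alpha_k$. So an independent set with $k$ elements has red weight at most $\alpha_1+\dots+\alpha_k$, with equality only if its red weights are exactly $\alpha_1,\dots,\alpha_k$.

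We say that the triple $(\alpha,\beta,\gamma)$ "occurs" in the pair of matroids. It is "balanced" if $\sum\gamma_k=\sum\alpha_k+\sum\beta_k$. Subtracting constants from $w_R$ and $w_B$ only shifts the three sequences, so they can always be made nonpositive. We write $0^m\alpha$ for $\alpha$ with $m$ zeros put in front.

A bipartite graph, whose two kinds of nodes we call rows and columns, gives a pair of matroids on its edges. A set is independent in $M_R$ if it has at most one edge at each row, and in $M_B$ if it has at most one edge at each column. Parallel edges are allowed. The intersections are the matchings. The red sequence lists the largest red weights at the rows, and the blue sequence lists the largest blue weights at the columns. We shall use the following standard fact several times.

**Theorem 1.** Assume that a bipartite graph has nonpositive weights, and that $D_0$ is a matching with $m$ edges and weight zero. Call a matching "full" if it covers every node covered by $D_0$. Then the first $m$ gains are zero. For each $k\ge m$ for which a matching with $k$ edges exists, some full matching is $k$-maximal.

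**Proof.** The subsets of $D_0$ show that $W_k=0$ for $k\le m$, so $D_0$ is $m$-maximal. From any $k$-maximal matching which is not of maximum size, a $(k+1)$-maximal one is obtained along an augmenting path. This uncovers no node. ∎

## 3. Horn Triples and Hives

Spectra will always be listed in nonincreasing order, and $C\preceq A+B$ means that $A+B-C$ is positive semidefinite. We call $(\alpha,\beta,\gamma)$ a "Horn triple" if it consists of the spectra of Hermitian $n\times n$ matrices $A,B,C$ with $C=A+B$. If only $C\preceq A+B$ is required, we call it a "weak Horn triple". By taking traces we see that the Horn triples are the balanced weak Horn triples.

For $X=\{x_1<\dots<x_s\}$ let $\lambda(X)$ be the partition $(x_s-s,\dots,x_1-1)$. By Friedland [5] and Fulton [7], three nonincreasing sequences form a weak Horn triple if and only if
$$\sum_{k\in Z}\gamma_k\le\sum_{k\in X}\alpha_k+\sum_{k\in Y}\beta_k \tag{1}$$
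whenever $X,Y,Z\subseteq\{1,\dots,n\}$ have equal size and the Littlewood–Richardson coefficient $c^{\lambda(Z)}_{\lambda(X)\lambda(Y)}$ is nonzero. These are Horn's inequalities.

Consider the integer points $(i,j)$ with $0\le i\le j\le n$. Two of them are "neighbors" if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$. If neighbors $p,q$ have two common neighbors $r,s$, then $p+q=r+s$. A "hive" is a real function $H$ on these points such that $H(0,0)=0$ and, for all such $p,q,r,s$,
$$H(p)+H(q)\ge H(r)+H(s). \tag{2}$$
Its "border" is the triple of sequences with $k$-th terms
$$H(0,k)-H(0,k-1),\qquad H(k,n)-H(k-1,n),\qquad H(k,k)-H(k-1,k-1).$$

For a nonincreasing sequence $\alpha$ of nonpositive integers, let $\alpha^*$ be the partition $(-\alpha_n,\dots,-\alpha_1)$. We quote the following result of Klyachko [9] and Knutson and Tao [10]; see also [6].

**Theorem 2.** The borders of hives are exactly the Horn triples. Three nonincreasing sequences of nonpositive integers form a Horn triple if and only if $c^{\gamma^*}_{\alpha^*\beta^*}\ne0$.

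## 4. Concavity in Two Variables

We now interpolate between the greedy problem in $M_R$ and the intersection problem. For $0\le i\le j\le n$ put
$$H(i,j)=\max\{\,w_B(I)+w_R(J)\,\}, \tag{3}$$
where the maximum is over all $I\subseteq J\subseteq E$ such that $|I|=i$, $|J|=j$, $I$ is independent in $M_B$, and $J$ is independent in $M_R$. Such pairs exist inside any intersection with $n$ elements. We have
$$H(0,k)=\alpha_1+\dots+\alpha_k,\qquad H(k,k)=W_k .$$

Krogdahl's concavity theorem thus concerns one side of the triangle, and the next theorem extends it to the whole triangle. Hives are the M-concave functions on a triangle (Brändén [2]), so the statement belongs to the theory of Murota [13].

For a direct proof we need one known polyhedral fact. Let $P(M;l,h)$ be the set of points in the independent set polytope of $M$ whose coordinate sum lies between the integers $l$ and $h$. Nonempty polytopes of this kind, and their direct products, are integral generalized polymatroids. The intersection of two integral generalized polymatroids has integral vertices. For these extensions of Edmonds' intersection theorem see [4].

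**Theorem 3.** The function $H$ defined by (3) is a hive.

**Proof.** Let $E'=\{e':e\in E\}$ be a copy of $E$. Let $M_R'$ be the matroid on $E\cup E'$ obtained from $M_R$ by making each $e'$ a parallel copy of $e$. Let $M_B'$ be the direct sum of $M_B$ and the free matroid $F$ on $E'$. Give $e$ the weight $w(e)$ and $e'$ the weight $w_R(e)$.

The map $(I,J)\mapsto I\cup(J-I)'$ is a weight-preserving bijection from the pairs in (3) to the intersections $S$ of $M_R'$ and $M_B'$ with
$$|S\cap E|=i,\qquad |S\cap E'|=j-i,\qquad |S|=j.$$
We say that such an $S$ has type $(i,j)$.

Let $p,q,r,s$ be as in (2). Let $l_1\le h_1$ be the values of $i$ at $p$ and $q$, let $l_2\le h_2$ be those of $j-i$, and let $l_3\le h_3$ be those of $j$. One of these three quantities is the same at $p$ and $q$, and the other two differ by one. Hence $p$ and $q$ are the only integer points satisfying all six bounds. It follows that every vertex of
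$$Q=\bigl(P(M_B;l_1,h_1)\times P(F;l_2,h_2)\bigr)\cap P(M_R';l_3,h_3)$$
is the incidence vector of an intersection of type $p$ or $q$.

Take weightiest intersections of types $r$ and $s$, and let $\xi$ be the average of their incidence vectors. Since $r+s=p+q$, we have $\xi\in Q$. Write $\xi$ as a convex combination of vertices of $Q$. The average type is $(p+q)/2$, so the vertices of each of the two types have total coefficient $1/2$. The weight of $\xi$, which is $(H(r)+H(s))/2$, is therefore at most $(H(p)+H(q))/2$. ∎

**Theorem 4.** Every triple which occurs in a pair of matroids is a weak Horn triple.

**Proof.** The border of $H$ is $(\alpha,\beta',\gamma)$, where $\beta_k'=H(k,n)-H(k-1,n)$. Let $(I,J)$ attain $H(k,n)$. Some $e\in I$ has $w_B(e)\le\beta_k$, and the pair $(I-e,J)$ shows that $\beta_k'\le\beta_k$.

By Theorems 2 and 3 there are Hermitian matrices $A$, $B'$ and $C=A+B'$ with spectra $\alpha,\beta',\gamma$. Keep the eigenvectors of $B'$ and raise each eigenvalue $\beta'_k$ to $\beta_k$. The resulting matrix $B$ satisfies $C\preceq A+B$. ∎

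For example, every splitting satisfies
$$\gamma_{i+j-1}\le\alpha_i+\beta_j,\qquad \sum_{k\in Z}(\gamma_k-\alpha_k)\le\beta_1+\dots+\beta_{|Z|},\qquad \gamma_2+\gamma_3\le\alpha_1+\alpha_3+\beta_1+\beta_3,$$
whenever the indices are in range. By Frank's theorem [3] the splitting can be chosen so that the triple is balanced. It is then a Horn triple, and we also get lower bounds on the gains, such as $\gamma_{i+j-n}\ge\alpha_i+\beta_j$.

## 5. Frameworks

For the converse we need a sparse description of Horn triples. The following is the notion of a framework from [12], in our coordinates and with arcs of length zero allowed.

A "framework" has finitely many upper and lower nodes. An arc joins an upper node to a lower node. A "leg" is attached to a single upper node. Arcs and legs are of three kinds $x$, $y$ and $z$, and every node is met by exactly one arc or leg of each kind.

Each node $v$ has real coordinates with $z(v)=x(v)+y(v)$. An arc between an upper node $u$ and a lower node $d$ must satisfy the equation below and have nonnegative length.

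| kind | equation | length |
|---|---|---|
| $x$ | $x(u)=x(d)$ | $z(d)-z(u)$ |
| $y$ | $y(u)=y(d)$ | $z(u)-z(d)$ |
| $z$ | $z(u)=z(d)$ | $y(u)-y(d)$ |

The "value" of an arc or leg of kind $x$ is the $x$-coordinate of its upper node, and similarly for $y$ and $z$. If there are $m$ lower and $m+n$ upper nodes, there are $n$ legs of each kind. Their values, in nonincreasing order, form the "border" $(\alpha,\beta,\gamma)$ of the framework.

The next theorem is in substance due to Knutson and Tao [10], and the minimality argument is that of [12, Theorem 4.14]. We include the proof in our conventions.

**Theorem 5.** Every Horn triple is the border of a framework without cycles. If the triple is integral, then so are all coordinates in this framework.

**Proof.** Take a hive $H$ with the given border. For $0\le i\le j<n$ make an upper node $u_{ij}$ with
$$x=H(i,j+1)-H(i,j),\qquad y=H(i+1,j+1)-H(i,j+1).$$
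For $0\le i<j<n$ make a lower node $d_{ij}$ with
$$x=H(i+1,j+1)-H(i+1,j),\qquad y=H(i+1,j)-H(i,j).$$
Join $d_{ij}$ to $u_{i+1,j}$ by an $x$-arc, to $u_{i,j-1}$ by a $y$-arc, and to $u_{ij}$ by a $z$-arc. The three equations hold. The three lengths are nonnegative by (2), applied with $\{p,q\}$ equal to $\{(i+1,j),(i+1,j+1)\}$, $\{(i,j),(i+1,j)\}$ and $\{(i,j),(i+1,j+1)\}$ respectively. Adding $x$-legs at the $u_{0j}$, $y$-legs at the $u_{i,n-1}$ and $z$-legs at the $u_{ii}$, we get a framework with the given border.

Now choose a framework with this border and as few nodes as possible. Suppose that an arc $ud$ has length zero, so that $u$ and $d$ have the same coordinates. Delete $u$, $d$ and all arcs between them. For each remaining kind, $d$ had an arc to some $u'\ne u$, and $u$ had either an arc to some $d'\ne d$ or a leg. Replace these two by an arc $u'd'$ or by a leg at $u'$, respectively. Values are preserved and lengths add, so we get a smaller framework with the same border. Hence all lengths are positive. In particular there are no parallel arcs, since their ends would agree in two coordinates, and so in all three.

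Suppose that there is a cycle, and take a shortest one. It has even length and no chord. Add $\varepsilon$ and $-\varepsilon$ alternately to the values of its arcs, with the sign reversed on the $z$-arcs, and change the coordinates of their ends accordingly. This preserves $z=x+y$ at each node, and does not change the border. At a lower node of the cycle, the third arc leads off the cycle, so its length changes by $\pm\varepsilon$. We can therefore move $\varepsilon$ away from zero until some length first becomes zero. This contradicts the previous paragraph.

Finally, let the border be integral. Since $z=x+y$, no node meets exactly one arc of nonintegral value. Such arcs, if there were any, would therefore contain a cycle. ∎

## 6. The Bipartite Graph of a Framework

Consider a framework with $m$ lower nodes, whose border $(\alpha,\beta,\gamma)$ has no positive terms. For an upper node $u$ put $b(u)=y(u)$ if $u$ has a $y$-leg, and $b(u)=0$ otherwise.

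We define a bipartite graph $G$ by deleting the $y$-legs and the $z$-legs and giving each $x$-leg a new end node. The columns are the upper nodes. The rows are the lower nodes and the new nodes. An edge at the column $u$ gets the following weights.

| edge | red weight | blue weight |
|---|---|---|
| $x$-leg | $x(u)$ | $b(u)$ |
| $x$-arc or $y$-arc | $0$ | $b(u)$ |
| $z$-arc of length $t$ | $0$ | $b(u)-t$ |

All these weights are nonpositive. The edges of kind $x$ form a perfect matching. The $y$-arcs form a matching $D_0$ with $m$ edges and weight zero, since their upper ends have no $y$-legs.

**Theorem 6.** The triple $(0^m\alpha,0^m\beta,0^m\gamma)$ occurs in $G$.

**Proof.** The red sequence is clearly $0^m\alpha$. The largest blue weight at the column $u$ is $b(u)$, so the blue sequence is $0^m\beta$.

By Theorem 1 the gains have the form $0^mg$, where $g_1\ge\dots\ge g_n$. Write $t^+=\max(t,0)$. Theorem 1 also shows that, for every real $\theta$,
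$$\max_{D\text{ full}}\ \bigl[w(D)-\theta(|D|-m)\bigr]=\sum_k(g_k-\theta)^+ .$$
The right side, as a function of $\theta$, determines $g$. So it is enough to show that this maximum equals $\sum_k(\gamma_k-\theta)^+$.

A full matching $D$ covers all lower nodes, and all upper nodes without a $y$-leg. We say that an upper node "selects" the arc or $x$-leg by which it is covered, and that it selects its $y$-leg if it is uncovered. The full matchings then correspond to the ways of letting each upper node select one of its arcs, its $x$-leg or its $y$-leg, so that exactly one arc is selected at each lower node. The number of selected $x$-legs is $|D|-m$.

For every node $v$ of the framework put
$$\rho(v)=\max\{x(v)-\theta,\,-y(v)\}=(z(v)-\theta)^+-y(v).$$
The next table bounds the contribution of an upper node $u$ to $w(D)-\theta(|D|-m)$.

| $u$ selects | contribution | upper bound | equality holds |
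|---|---|---|---|
| $x$-leg | $b(u)+x(u)-\theta$ | $b(u)+\rho(u)$ | if $z(u)\ge\theta$ |
| $y$-leg | $0=b(u)-y(u)$ | $b(u)+\rho(u)$ | if $z(u)\le\theta$ |
| $x$-arc $ud$ | $b(u)$ | $b(u)+\rho(u)-\rho(d)$ | if $z(u)\ge\theta$ |
| $y$-arc $ud$ | $b(u)$ | $b(u)+\rho(u)-\rho(d)$ | if $z(u)\le\theta$ |
| $z$-arc $ud$ | $b(u)-y(u)+y(d)$ | $b(u)+\rho(u)-\rho(d)$ | always |

The third line uses $x(d)=x(u)$ and $z(d)\ge z(u)$. The fourth uses $y(d)=y(u)$ and $z(d)\le z(u)$.

We sum over all upper nodes. The ends of a $z$-arc have the same $z$, and the ends of a $y$-arc have the same $y$. So in $\sum\rho(u)-\sum\rho(d)$ only the terms belonging to legs survive, and
$$w(D)-\theta(|D|-m)\le\sum_k\beta_k+\sum_u\rho(u)-\sum_d\rho(d)=\sum_k(\gamma_k-\theta)^+ .$$

It remains to find a selection with equality everywhere. From each $z$-leg of value at least $\theta$, follow the kinds $x,z,x,z,\dots$ alternately. This path leaves every upper node by the kind $x$, so it ends in an $x$-leg. The coordinate $z$ never decreases along it, and we call it a high path. From each $z$-leg of value less than $\theta$, follow the kinds $y,z,y,z,\dots$ in the same way. This low path ends in a $y$-leg, and $z$ never increases along it.

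Two high paths are disjoint, being different components of the subgraph of kinds $x$ and $z$. Two low paths are disjoint for the same reason. A high path and a low path are disjoint because $z\ge\theta$ on the first and $z<\theta$ on the second.

Let the upper nodes on high paths select the kind $x$, and those on low paths the kind $y$. Every other upper node has a $z$-arc, and selects it. The two ends of a $z$-arc lie either on the same path or on no path. Hence a lower node on a path is selected only by its predecessor on that path, and any other lower node is selected only along its $z$-arc. We thus have a full matching, and equality holds at every upper node. ∎

## 7. The Number of Zeros

We next determine how many zeros are needed.

**Theorem 7.** Let $(\alpha,\beta,\gamma)$ be a Horn triple of length $n\ge2$ with no positive terms. Then $(0^{n-2}\alpha,0^{n-2}\beta,0^{n-2}\gamma)$ occurs in a forest with $2n-2$ rows and $2n-2$ columns. The red and blue weights can be taken nonpositive, and integral if the triple is integral.

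**Proof.** Take the framework of Theorem 5 and its graph $G$, which is a forest. The framework has $2m+n$ nodes and $3m$ arcs, and hence $n-m$ components. If it is disconnected, then $m\le n-2$. In this case we apply Theorem 6 and add $n-2-m$ isolated edges with both weights zero.

Otherwise $m=n-1\ge1$, and one zero must be removed. Walk in the framework from a lower node, leaving each lower node by its $y$-arc and each upper node by some other arc, for as long as possible. As there are no cycles, the walk stops at an upper node $u_0$ whose only arc is a $y$-arc $u_0d_0$. Then $b(u_0)=0$, and $u_0$ has an $x$-leg, whose new end node we call $\ell$.

Form $G'$ by deleting the column $u_0$ and the row $\ell$, and giving the two remaining edges at $d_0$ the red weight $x(u_0)$. The remaining edges of kind $x$ form a perfect matching of $G'$. The red and blue sequences are $0^{m-1}\alpha$ and $0^{m-1}\beta$.

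A full matching of $G$ contains either the edge $d_0u_0$, or the edge $\ell u_0$ together with another edge at $d_0$. Deleting its edge at $u_0$ gives a matching of $G'$ with the same weight and one edge less. This is a bijection onto the matchings of $G'$ which are full with respect to $D_0-d_0u_0$. By Theorems 1 and 6 the gains of $G'$ are $0^{m-1}\gamma$. ∎

One might hope to save more zeros by using other matroids. The next theorem shows that in the worst case this is impossible.

**Theorem 8.** For $n\ge2$ let
$$\alpha=\beta=(0,-2,\dots,-2(n-1)),\qquad \gamma=(-(n-1),-(2n-1),\dots,-(2n-1)).$$
This is a Horn triple. If $(0^m\alpha,0^m\beta,0^m\gamma)$ occurs in some pair of matroids, then $m\ge n-2$.

**Proof.** Adding $\alpha_k$ to $\beta_{n+1-k}$ for all $k$ gives
$$\gamma'=(-2(n-1),\dots,-2(n-1)).$$
Adding $\alpha_1$ to $\beta_1$, and $\alpha_k$ to $\beta_{n+2-k}$ for $k\ge2$, gives
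$$\gamma''=(0,-2n,\dots,-2n).$$
So diagonal matrices show that $(\alpha,\beta,\gamma')$ and $(\alpha,\beta,\gamma'')$ are Horn triples. The hives form a convex set and $\gamma=(\gamma'+\gamma'')/2$. Hence $(\alpha,\beta,\gamma)$ is a Horn triple.

Suppose that $(0^m\alpha,0^m\beta,0^m\gamma)$ occurs, and let $K$ be an $(m+n)$-maximal intersection. Since the triple is balanced, the red and blue weights of the elements of $K$ are the terms of $0^m\alpha$ and $0^m\beta$. Thus $w(e)$ is an even integer for each $e\in K$. As $K-e$ is an intersection, we also have
$$w(e)\ge W_{m+n}-W_{m+n-1}=-(2n-1).$$
By parity this inequality is strict.

Let $I$ be an $(m+1)$-maximal intersection. If some $e\in K$ were outside $sp_R(I)\cup sp_B(I)$, then $I+e$ would be an intersection. This would give $W_{m+2}-W_{m+1}>-(2n-1)=\gamma_2$, which is false. So the two spans cover $K$. Each of them contains at most $m+1$ elements of $K$, and therefore $m+n\le2(m+1)$. ∎

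The triples $(\alpha,\beta,\gamma')$ and $(\alpha,\beta,\gamma'')$ both occur in a pair of free matroids. For $n\ge3$ their midpoint occurs in no pair of matroids, so the set of occurring triples of length $n$ is not convex.

## 8. Tight Sets

The hive of Section 4 also gives a result in which no splitting is mentioned. Assume that both matroids have rank $n$ and that they have a common base. A set $T\subseteq E$ is "tight" if the numbers $n_1=r_R(T)$ and $n_2=r_B(E-T)$ have sum $n$. Such sets underlie the Dulmage–Mendelsohn decomposition.

A tight set divides the problem into two parts. The first is the pair $M_R|T$, $M_B/(E-T)$ on $T$. The second is the pair $M_R/T$, $M_B|(E-T)$ on $E-T$. A common base must have $n_1$ elements in $T$ and $n_2$ outside, so the common bases are exactly the unions of common bases of the two parts. Smaller intersections need not decompose in this way, but their weights are still constrained. Let $\sigma$ and $\tau$, of lengths $n_1$ and $n_2$, be the gains of the two parts under $w$.

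**Theorem 9.** There is a Hermitian matrix with spectrum $\gamma$ whose two diagonal blocks, of orders $n_1$ and $n_2$, have spectra $\sigma$ and $\tau$.

**Proof.** For a large number $N$, put $w_R=0$ on $T$ and $w_R=-N$ outside $T$, and put $w_B=w-w_R$. Then $\alpha$ consists of $n_1$ zeros and $n_2$ terms $-N$. A pair $(I,J)$ competing for $H(i,n)$ has the value
$$w(I)-N\bigl(|J-T|-|I-T|\bigr).$$
Here $|J-T|\ge n_2$ and $|I-T|\le\min(i,n_2)$. Both bounds can be attained at once inside a common base, so for large $N$ they are attained by every optimal pair. In particular $J\cap T$ is then a base of $M_R|T$.

Consider the sets $I$ in the pairs attaining both bounds. For $i\le n_2$ they are exactly the $i$-element intersections of the second part. For $i\ge n_2$ they are exactly the unions of a common base of the second part with an $(i-n_2)$-element intersection of the first. Hence the second sequence in the border of $H$ is
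$$(N+\tau_1,\dots,N+\tau_{n_2},\sigma_1,\dots,\sigma_{n_1}).$$

Let $\Pi$ be the projection onto the last $n_2$ coordinates. Apply Theorems 2 and 3, and conjugate so that the matrix with spectrum $\alpha$ becomes $-N\Pi$. We get a Hermitian matrix $C_N$ with spectrum $\gamma$ such that
$$\det(t-C_N-N\Pi)=\prod_k(t-\sigma_k)\prod_k(t-N-\tau_k). \tag{4}$$

The matrices $C_N$ are bounded. So along some sequence $N\to\infty$ they converge to a matrix $C$ with spectrum $\gamma$ and diagonal blocks $C_1,C_2$. Dividing (4) by $(-N)^{n_2}$ and passing to the limit gives $\det(t-C_1)=\prod(t-\sigma_k)$. Replacing $t$ by $t+N$ in (4), dividing by $N^{n_1}$ and passing to the limit gives $\det(t-C_2)=\prod(t-\tau_k)$. ∎

Apart from zeros, this condition too is the only one.

**Theorem 10.** Let $C$ be a negative semidefinite Hermitian matrix with spectrum $\gamma$, whose two diagonal blocks, of orders $n_1,n_2\ge1$, have spectra $\sigma$ and $\tau$. Then there is a weighted bipartite graph with a perfect matching and a tight set, such that the gains of the whole and of the two parts are $\gamma$, $\sigma$ and $\tau$, each with some zeros in front.

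**Proof.** Write $C=-V^*V$, where $V=(V_1\ V_2)$ is square and $V_1$ has $n_1$ columns. Since $VV^*=V_2V_2^*+V_1V_1^*$, the triple $(0^{n_1}\tau,0^{n_2}\sigma,\gamma)$ is a Horn triple. Let $G$ be the forest given for it by Theorem 7. Let $h$ be the number of its columns, and $b(u)$ the largest blue weight at the column $u$.

Give each edge $e$ at the column $u$ the new weight $w(e)-b(u)$, which is at most $w_R(e)\le 0$. For each column $u$ add a row $u'$ and a column $u''$, with an edge $u'u$ of weight $0$ and an edge $u'u''$ of weight $b(u)$. The enlarged graph has a perfect matching with $2h$ edges. The set $T$ of added edges is tight, since $r_R(T)=r_B(E-T)=h$.

In the first part the edges $u'u$ are blue loops. So its gains are the numbers $b(u)$, which form the blue sequence of $G$.

The second part is $G$ with the new weights. Since the triple is balanced, a weightiest perfect matching of $G$ has the largest red weight at each row and the largest blue weight at each column. On this matching the new weight equals $w_R$, so each of its edges has the largest new weight in its row. The gains of the second part are therefore the red sequence of $G$.

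Finally apply Theorem 1 to the edges $u'u$. For each $u$, a full matching contains either $u'u$, or $u'u''$ together with an old edge at $u$. Full matchings thus correspond to matchings of $G$ with $h$ fewer edges, and their weights are the original weights of those matchings. The gains of the whole are those of $G$ with $h$ more zeros in front. ∎

## 9. A Characterization of the Possible Gains

We can now answer the question of the introduction.

**Theorem 11.** Let $\alpha,\beta,\gamma$ be nonincreasing sequences of $n\ge2$ nonpositive real numbers. The following are equivalent:

(a) for some $m\ge0$, the triple $(0^m\alpha,0^m\beta,0^m\gamma)$ occurs in a pair of matroids;

(b) the triple $(0^{n-2}\alpha,0^{n-2}\beta,0^{n-2}\gamma)$ occurs in a bipartite graph;

(c) $(\alpha,\beta,\gamma)$ is a weak Horn triple, that is, it satisfies the inequalities (1).

The number $n-2$ in (b) cannot be lowered, even if all pairs of matroids are admitted. For a balanced integral triple, the conditions hold if and only if $c^{\gamma^*}_{\alpha^*\beta^*}\neq0$, and the graph can then be taken to be a forest with integral weights.

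**Proof.** Clearly (b) implies (a).

Assume (a). By Theorem 4 there are Hermitian matrices with spectra $0^m\alpha,0^m\beta,0^m\gamma$ and $C\preceq A+B$. If $Cv=0$, then $v^*Av+v^*Bv\ge0$. Since $A$ and $B$ are negative semidefinite, this gives $Av=Bv=0$. Restricting the three matrices to the orthogonal complement of an $m$-dimensional subspace of $\ker C$ proves (c).

Assume (c), with matrices $A,B,C$, and let $\beta'$ be the spectrum of $C-A$. Since $C-A\preceq B$, we have $\beta_k'\le\beta_k\le0$ for all $k$. Apply Theorem 7 to the Horn triple $(\alpha,\beta',\gamma)$. In the resulting forest choose $n$ different columns with largest blue weights $\beta_1',\dots,\beta_n'$, attained by edges $e_1,\dots,e_n$.

Add a parallel copy of each $e_k$, with the blue weight raised and the red weight lowered by $\beta_k-\beta_k'$. This changes neither the gains nor the red sequence, and the blue sequence becomes $0^{n-2}\beta$. Hence (b) holds.

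The statement about $n-2$ is Theorem 8, and the last statement follows from Theorems 2 and 7. ∎
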